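# PAC-Bayesian Moment Bounds Imply Uniform Convergence for Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds extend to dependent data once an exponential moment is controlled for one predictor at a time. VC and Rademacher bounds rest on symmetrization, and are usually extended through mixing assumptions. We show that the first kind of control implies the second. Suppose that $n$ observations obey the moment bound of $n/p$ independent ones. Then, for every class of predictors, the distribution-free i.i.d. bound at sample size $n/4p$ holds for them, multiplied by the logarithm of their total correlation. Fast rates transfer as well. The logarithm is necessary up to a double logarithm, and for VC classes it only enters a second-order term. The result applies to time series that need not mix, including those generated by nonlinear ARX models and recurrent networks of finite gain.

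## 1 Introduction

A predictor trained on a single time series has seen many observations, but not independent ones. Learning theory should say how many independent observations they are worth, and the answer should not have to be worked out again for each class of predictors.

The PAC-Bayesian theory is well placed to give such an answer. Shalaeva et al. (2019) stressed that its basic theorem does not use independence: the law of the data enters only through an exponential moment of the loss of a fixed predictor. They bounded this moment for linear regression on dependent Gaussian data, with ARX models in view and recurrent networks as a further goal. Their bound for dependent data does not converge in general. Later work obtained convergent bounds for stable linear and recurrent predictors (Eringis et al., 2024; Petreczky et al., 2026).

Much of what is known about nonlinear predictors is instead expressed through VC dimension and Rademacher complexity. These bounds cover every deterministic predictor in a class, including those at infinite Kullback-Leibler divergence from a prior. Their proofs exchange observations one by one with those of a second sample, and dependence breaks this step.

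In this paper, we prove that the PAC-Bayesian moment bound can replace that step, for arbitrary classes of predictors (Section 3). No Gaussian, Markov or stationary structure is needed. The proof repeatedly replaces the data by a small artificial i.i.d. sample. Each replacement costs twice the i.i.d. error and halves the information retained about the data.

We then verify the moment bound for nonlinear autoregressive systems (Section 4). There we also adapt the method to Gaussian data with a singular covariance, such as overlapping ARX regressors, whose total correlation is infinite.

## 2 PAC-Bayesian Learning with Dependent Data

The observations $Z_t=(X_t,Y_t)$, $t\in[n]$, take values in a standard Borel space, and $Z_t$ has law $P_t$. For nonempty $B\subseteq[n]$, let
$$\hat P_B=\frac1{|B|}\sum_{t\in B}\delta_{Z_t},\qquad P_B=\frac1{|B|}\sum_{t\in B}P_t .$$
We omit the subscript when $B=[n]$, and write $\mu g=\int g\,d\mu$.

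A predictor $f\in\mathcal F$ has loss $\ell_f(x,y)=\ell(f(x),y)$, empirical loss $\hat{\mathcal L}(f)=\hat P\ell_f$, and generalization loss $\mathcal L(f)=P\ell_f$. We assume that $\mathcal F$ is standard Borel and that $(f,z)\mapsto\ell_f(z)$ is measurable, so suprema over $\mathcal F$ are universally measurable. Losses lie in $[0,1]$ unless stated otherwise. The letter $C$ denotes absolute constants.

**PAC-Bayes.** Fix a prior $\pi$ and $\lambda>0$. By Alquier et al. (2016), with probability at least $1-\delta$, every posterior $\hat\rho$ satisfies
$$\mathbb E_{\hat\rho}\mathcal L\le\mathbb E_{\hat\rho}\hat{\mathcal L}+\frac{\mathrm{KL}(\hat\rho\|\pi)+\ln\frac1\delta+\Psi}{\lambda},\qquad \Psi=\ln\mathbb E_\pi\mathbf E\,e^{\lambda(\mathcal L-\hat{\mathcal L})}.$$
Our assumption says that $\Psi$ never exceeds its value for $n/p$ i.i.d. observations, whatever the prior and the bounded loss, and that the same is true of subsamples.

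**Assumption 1.** For some $p\ge1$, every nonempty $B\subseteq[n]$ and every bounded measurable $g$,
$$\mathbf E\exp\Big(\frac1p\sum_{t\in B}g(Z_t)\Big)\le\big(P_Be^{g}\big)^{|B|/p}.$$

By the inequality of arithmetic and geometric means, Assumption 1 follows from the Hölder-type inequality
$$\mathbf E\prod_te^{g_t(Z_t)/p}\le\prod_t\big(P_te^{g_t}\big)^{1/p}\quad\text{for all bounded }g_1,\dots,g_n.\tag{1}$$
Inequality (1) is known in the following cases.

- The $Z_t$ are jointly Gaussian, and their joint covariance is at most $p$ times its block diagonal (Chen et al., 2015, Theorem 1; see also Klein et al., 1982).
- The $Z_t$ are functions of independent variables, each used by at most $p$ observations (Finner, 1992).
- The $Z_t$ have a dependency graph of fractional chromatic number $p$, as in Ralaivola et al. (2010).

We also use the *total correlation*
$$\mathcal T=\mathrm{KL}\big(\mathrm{law}(Z_1,\dots,Z_n)\,\big\|\,P_1\otimes\dots\otimes P_n\big).$$
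For observations taking $q$ values, $\mathcal T\le n\ln q$.

**Uniform convergence.** Let $\Delta$ be either of
$$\Delta_1(\mu,\nu)=\sup_f|\mu\ell_f-\nu\ell_f|,\qquad \Delta_{1/2}(\mu,\nu)=\sup_f\big|\sqrt{\mu\ell_f}-\sqrt{\nu\ell_f}\big|.$$
The second one expresses fast rates. Both are symmetric and satisfy the triangle inequality.

Fix $r\ge2$, and let $\|\cdot\|_r$ be the $L^r$ norm. The functions $|a-b|^r$ and $|\sqrt a-\sqrt b|^r$ are jointly convex. Hence, for random probability measures and any $\sigma$-algebra $\mathcal G$,
$$\big\|\Delta(\mathbf E[\mu|\mathcal G],\mathbf E[\nu|\mathcal G])\big\|_r\le\|\Delta(\mu,\nu)\|_r.\tag{2}$$
Moreover, $\Delta_1$ is at most the total variation distance, and $\Delta_{1/2}^2\le\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. In both cases,
$$\Delta(\mu,\nu)\le\sqrt{\mathrm{KL}(\mu\|\nu)}.\tag{3}$$

Let $\hat Q_k$ be the empirical measure of $k$ i.i.d. draws from $Q$. The best distribution-free i.i.d. bound for $\mathcal F$ is
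$$\varepsilon_k=\sup_Q\|\Delta(\hat Q_k,Q)\|_r .$$

## 3 Uniform Bounds for Dependent Data

### 3.1 Previous theorems

Two classical arguments transfer $\varepsilon_k$ to a stationary sequence for every class $\mathcal F$. The first keeps one observation in every $a$ and couples the result with an independent sample (Yu, 1994; Mohri and Rostamizadeh, 2008). In terms of the $\beta$-mixing coefficient, it gives
$$\mathbf E\Delta_1(\hat P,P)\le\varepsilon_{\lfloor n/a\rfloor}+\beta(a).\tag{4}$$
The second is a change of measure in the bounded differences inequality. It gives
$$\mathbf E\Delta_1(\hat P,P)\le\varepsilon_n+\sqrt{\mathcal T/2n}.\tag{5}$$
Since $\mathcal T$ typically grows linearly with $n$, the bound (5) does not converge.

### 3.2 Main theorem

**Theorem 1.** *Suppose that Assumption 1 holds, $n\ge4p$ and $\mathcal T<\infty$. Let $k=\lfloor n/4p\rfloor$. For every class $\mathcal F$ and every integer $J\ge0$,*
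$$\mathbf E\Delta(\hat P,P)\le(2J+4)\,\varepsilon_k+\sqrt{2^{1-J}\mathcal T/n}.\tag{6}$$
*Moreover, for $\delta\in(0,1)$, $r=\max(2,\ln\frac2\delta)$ and $J=\lceil\log_2(1+4\mathcal T/\delta)\rceil$,*
$$\mathbf P\Big(\Delta(\hat P,P)\le6(J+2)\,\varepsilon_k+\frac1{\sqrt n}\Big)\ge1-\delta.\tag{7}$$

Say that a random probability measure $\mu$ is *$m$-concentrated around $Q$* if
$$\mathbf E\,e^{m\,\mu g}\le(Qe^g)^m\quad\text{for every bounded measurable }g.$$
By Jensen's inequality, conditional expectations of $\mu$ inherit this property. The following lemma is the central step.

**Lemma 2.** *Let $\mu$ be $m$-concentrated around $Q$. Given $\mu$, draw $V=(V_1,\dots,V_k)$ i.i.d. from $\mu$, and set $\mu'=\mathbf E[\mu|V]$. Then $\mu'$ is $m$-concentrated around $Q$, and*
$$\|\Delta(\mu,\mu')\|_r\le2\varepsilon_k,\qquad \mathbf E\,\mathrm{KL}(\mu'\|Q)\le\frac km\,\mathbf E\,\mathrm{KL}(\mu\|Q).$$

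*Proof.* Let $\hat V$ be the empirical measure of $V$. Conditioning on $\mu$ gives $\|\Delta(\mu,\hat V)\|_r\le\varepsilon_k$. As $\hat V$ is a function of $V$, Eq. (2) gives $\|\Delta(\mu',\hat V)\|_r\le\varepsilon_k$. The first inequality follows.

Let $\Lambda$ be the law of $\mu$, and $\Lambda_V$ its conditional law given $V$. For every bounded $g$, the Donsker-Varadhan inequality gives
$$m\,\mu'g\le\mathrm{KL}(\Lambda_V\|\Lambda)+\ln\mathbf Ee^{m\,\mu g}\le\mathrm{KL}(\Lambda_V\|\Lambda)+m\ln Qe^g.$$
The supremum of $\mu'g-\ln Qe^g$ over $g$ is $\mathrm{KL}(\mu'\|Q)$. Taking this supremum, and then the expectation, yields
$$m\,\mathbf E\,\mathrm{KL}(\mu'\|Q)\le I(V;\mu)\le\mathbf E\,\mathrm{KL}(\mu^{\otimes k}\|Q^{\otimes k})=k\,\mathbf E\,\mathrm{KL}(\mu\|Q).$$
Here $I$ is the mutual information. The second inequality holds because the difference between its two sides is $\mathrm{KL}(\mathrm{law}(V)\|Q^{\otimes k})$. ∎

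*Proof of Theorem 1.* The divergence of $\hat P$ from $P$ may be infinite, so we first replace $\hat P$ by a nearby measure.

*Step 1: a starting point.* Let $A$ be a uniformly random subset of $[n]$ of size $\lfloor n/2\rfloor$, independent of the data, and let $B$ be its complement. We claim that
$$\|\Delta(\hat P_A,\hat P)\|_r\le\varepsilon_k,\qquad\|\Delta(\hat P_B,\hat P)\|_r\le\varepsilon_k.\tag{8}$$
We use the comparison of Hoeffding (1963). A uniform subset of any size $b\ge k$ can be generated by drawing $k$ indices with replacement and completing them at random to a set of size $b$. Given this set, each of the $k$ indices is uniform on it. The empirical measure of the set is therefore a conditional expectation of the empirical measure of $k$ i.i.d. draws from $\hat P$. Eq. (2) proves (8).

Define $\mu_0=\mathbf E[\hat P_B|A,Z_A]$. Apply (2) to the pair $(\hat P_A,\hat P_B)$ given $(A,Z_A)$, and to the pair $(\hat P_B,\hat P)$ given $A$. With (8) and the triangle inequality, this gives
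$$\|\Delta(\hat P,\mu_0)\|_r\le3\varepsilon_k,\qquad\|\Delta(P_B,P)\|_r\le\varepsilon_k.\tag{9}$$

Now fix $A$, and let $m=|B|/p\ge2k$. By Assumption 1, $\mu_0$ is $m$-concentrated around $P_B$. Joint convexity of KL, its superadditivity against a product measure, and the chain rule give in turn
$$|B|\,\mathbf E\,\mathrm{KL}(\mu_0\|P_B)\le\sum_{t\in B}\mathbf E\,\mathrm{KL}\big(\mathrm{law}(Z_t|Z_A)\|P_t\big)\le\mathbf E\,\mathrm{KL}\Big(\mathrm{law}(Z_B|Z_A)\Big\|\bigotimes_{t\in B}P_t\Big)\le\mathcal T.\tag{10}$$

*Step 2: iteration.* For each $A$, apply Lemma 2 repeatedly to obtain $\mu_1,\dots,\mu_J$. Let $H=\mathrm{KL}(\mu_J\|P_B)$. Since $k/m\le1/2$ and $|B|\ge n/2$, Eq. (10) gives $\mathbf EH\le2^{1-J}\mathcal T/n$. By (3),
$$\Delta(\hat P,P)\le W+\sqrt H,\qquad W=\Delta(\hat P,\mu_0)+\sum_{j<J}\Delta(\mu_j,\mu_{j+1})+\Delta(P_B,P).$$
Lemma 2 and (9) give $\|W\|_r\le(2J+4)\varepsilon_k$, which proves (6).

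With the stated choices of $r$ and $J$, Markov's inequality gives $\mathbf P(W>e\|W\|_r)\le e^{-r}\le\delta/2$ and $\mathbf P(H>1/n)\le2^{1-J}\mathcal T\le\delta/2$. This proves (7). ∎

Any distribution-free i.i.d. estimate can now be inserted. With independent uniform signs $\sigma_i$, let
$$R_k=\sup_{z_1,\dots,z_k}\mathbf E\sup_f\Big|\frac1k\sum_i\sigma_i\ell_f(z_i)\Big|.$$
For $\Delta_1$, symmetrization and bounded differences give $\varepsilon_k\le2R_k+C\sqrt{r/k}$. For $\Delta_{1/2}$ and binary losses of VC dimension $d$, the relative deviation inequalities give $\varepsilon_k\le C\sqrt{(d\ln2k+r)/k}$ (Boucheron et al., 2005, Theorem 5.1).

**Corollary 3.** *In the setting of Theorem 1, with probability at least $1-\delta$, every $f$ satisfies*
$$|\mathcal L(f)-\hat{\mathcal L}(f)|\le C\ln\Big(2+\frac{\mathcal T}\delta\Big)\Big(R_k+\sqrt{\frac{\ln(2/\delta)}k}\Big).$$
*For binary losses of VC dimension $d$, with probability at least $1-\delta$, every $f$ satisfies*
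$$\sqrt{\mathcal L(f)}\le\sqrt{\hat{\mathcal L}(f)}+C\ln\Big(2+\frac{\mathcal T}\delta\Big)\sqrt{\frac{d\ln2k+\ln(2/\delta)}k}.$$

For VC classes, the logarithm can also be removed from the leading term. The proof is in Appendix A.1.

**Theorem 4.** *Under Assumption 1, for binary losses of VC dimension $d\ge1$,*
$$\mathbf E\sup_f|\mathcal L(f)-\hat{\mathcal L}(f)|\le C\sqrt{\frac{pd}n}+C\,\frac{pd}n\ln\Big(2+\frac{\mathcal T}n\Big).$$

### 3.3 Theorems comparison

Theorem 1 replaces the additive term $\sqrt{\mathcal T/n}$ of (5) by a factor of order $\ln\mathcal T$. For observations taking $q$ values, this factor is $O(\ln n+\ln\ln q)$. The observations may thus be doubly exponentially rich before the bound is affected.

Unlike (4), the theorem needs no mixing. For example, a stationary Gaussian sequence with spectral density between two positive constants has $p=O(1)$ and $\mathcal T=O(n)$. If the density has a jump, the sequence is not even strongly mixing (Ibragimov and Rozanov, 1978, Chapters IV–V).

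The sample size $n/p$ is the right one, as is seen by repeating each of $n/p$ independent discrete observations $p$ times. The logarithm is also needed.

**Theorem 5.** *Let $K\ge2$ be an integer and $n=K^3$. For some $D\le K^{6K}$, there exist*

*(a) a sample with uniform marginals on $\{0,1\}^D$ satisfying Assumption 1 with $p=2$, and*

*(b) a jointly Gaussian sample with marginals $\mathcal N(0,I_D)$ and joint covariance at most $3I$.*

*For each of them, there is a class with $\Delta_1(\hat P,P)\ge1/2$ almost surely, although $R_k\le C/K$ for all $n/16\le k\le n$.*

The proof is in Appendix A.2. In case (a), $\ln\mathcal T\le CK\ln K$. The factor $\ln\mathcal T$ in Theorem 1 therefore cannot be improved to $o(\ln\mathcal T/\ln\ln\mathcal T)$.

## 4 Application to Time Series

### 4.1 Nonlinear autoregressive systems

Consider the system
$$w_t=g_t(w_1,\dots,w_{t-1})+e_t,\qquad t=1,\dots,N,\tag{11}$$
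where the $g_t$ are measurable and the $e_t$ are i.i.d. $\mathcal N(0,I_D)$. The vector $w_t$ collects inputs and outputs, so feedback is allowed. Eq. (11) defines a bijection $\Phi:e\mapsto w$ of $\mathbb R^{ND}$.

**Assumption 2.** In the Euclidean norm, $\Phi$ is $G$-Lipschitz and $\Phi^{-1}$ is $G'$-Lipschitz.

Necessarily $G,G'\ge1$. For a linear ARX model, these constants are bounded by the $H_\infty$ norms of the noise transfer function and its inverse.

More generally, suppose that $w\mapsto(g_t(w_{<t}))_t$ is $\gamma$-Lipschitz with $\gamma<1$. Then $GG'\le(1+\gamma)/(1-\gamma)$, however long the memory is. A recurrent network $x_{t+1}=\varphi(Ax_t+Bw_t)$, $g_t=Fx_t$, with 1-Lipschitz $\varphi$ and $\|A\|<1$, has $\gamma\le\|B\|\|F\|/(1-\|A\|)$.

**Theorem 6.** *Under Assumption 2, let $I_1,\dots,I_n$ be disjoint windows of equal length in $[N]$, and let $Z_i=(w_t)_{t\in I_i}$. Then Assumption 1 holds with $p=(GG')^2$, and $\mathcal T\le ND\ln G$.*

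The overlapping windows of length $L$ split into $L$ families of disjoint windows. We may apply Corollary 3 to each family with confidence $\delta/L$, and average the bounds. One trajectory is then worth $N/(pL)$ independent windows, up to constant and logarithmic factors in the bound. This holds for every class of predictors with that context length, including recurrent networks run over the window. The predictors need not be stable or even continuous.

*Proof.* Let $\beta$ be a standard Brownian motion in $\mathbb R^D$ on $[0,N]$. For bounded measurable $F$, the formula of Boué and Dupuis (1998) states that
$$\ln\mathbf Ee^{F(\beta)}=\sup_u\mathbf E\Big[F\Big(\beta+\int_0^\cdot u\Big)-\frac12\int_0^N|u|^2\Big].\tag{12}$$
The supremum is over progressively measurable $u$ with $\mathbf E\int|u|^2<\infty$.

Take $e_t=\beta_t-\beta_{t-1}$, and fix such a drift $u$. Set
$$\bar u_t=\int_{t-1}^tu,\qquad s_t=\int_{t-1}^t|u-\bar u_t|^2,\qquad w=\Phi(e),\qquad w'=\Phi(e+\bar u).$$
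Let $w^i$ be the path equal to $w'$ on $I_i$ and to $w$ elsewhere. On $(t-1,t]$, define
$$v^i=\begin{cases}u+g_t(w'_{<t})-g_t(w^i_{<t})&\text{if }t\in I_i,\\ g_t(w_{<t})-g_t(w^i_{<t})&\text{otherwise.}\end{cases}$$
This drift is progressively measurable, and induction on $t$ gives $\Phi(e+\bar v^i)=w^i$. Hence $|\bar v^i|\le G'|w^i-w|$. Also, $\int|v^i|^2=|\bar v^i|^2+\sum_{t\in I_i}s_t$. As the windows are disjoint,
$$\sum_i\int|v^i|^2\le G'^2|w'-w|^2+\sum_ts_t\le p|\bar u|^2+\sum_ts_t\le p\int|u|^2 .$$
For bounded $\phi_i$, using the drift $v^i$ in (12) gives
$$\mathbf E\phi_i(w'_{I_i})\le\ln\mathbf Ee^{\phi_i(Z_i)}+\frac12\mathbf E\int|v^i|^2.$$
Summing over $i$ and dividing by $p$, we obtain
$$\mathbf E\Big[\frac1p\sum_i\phi_i(w'_{I_i})-\frac12\int|u|^2\Big]\le\frac1p\sum_i\ln\mathbf Ee^{\phi_i(Z_i)}.$$
By (12), the supremum over $u$ proves (1).

Finally, $\mathcal T$ is at most the total correlation of $(w_1,\dots,w_N)$. The latter equals $\sum_t(h(w_t)-h(e_t))$, where $h$ is differential entropy. The Gaussian Poincaré inequality gives $\mathrm{Cov}(w_t)\preceq G^2I$, so each term is at most $D\ln G$. ∎

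### 4.2 Gaussian data with singular covariance

Shalaeva et al. (2019) assume that the joint covariance of the regressors has a positive smallest eigenvalue. For Gaussian data with nondegenerate marginals, nonsingularity of the joint covariance is what makes the total correlation finite. It fails when consecutive regressors share coordinates. The resampling argument survives if entropy is replaced by a trace, and the price is then the logarithm of the dimension.

Here losses may be unbounded, provided that $\sup_f|\ell_f|\in L^r(P)$. Define
$$R_{k,r}=\sup\Big\|\sup_f\Big|\frac1k\sum_{i\le k}\sigma_i\ell_f(V_i)\Big|\Big\|_r,$$
where the outer supremum is over all joint laws of $V_1,\dots,V_k$ with marginals $P$. For losses in $[0,1]$, $R_{k,r}\le R_k+C\sqrt{r/k}$.

**Theorem 7.** *Let $Z_1,\dots,Z_n\in\mathbb R^D$ be jointly Gaussian with a common law $P$. Suppose that their joint covariance is at most $p\ge1$ times its block diagonal. Then*
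$$\|\Delta_1(\hat P,P)\|_r\le54\,(10+\log_2D)\,R_{\lceil n/p\rceil,r}.$$

The proof is in Appendix A.3. By Theorem 5(b), the factor $\ln D$ is optimal up to $\ln\ln D$.

### 4.3 Related works

Adams and Nobel (2010) proved uniform convergence of VC classes under ergodicity, without a rate. Besides mixing, rates are known under dependency graphs (Usunier et al., 2005) and under Dobrushin-type conditions (Dagan et al., 2019; arXiv:2612.24970). Neither covers (11) in general. Its dependency graph can be complete, and its total variation influences equal one already for a Gaussian AR(1) process. Wang et al. (2017) used Hölder-type moment bounds for networked examples, with complexity measured by covering numbers in the supremum norm. The PAC-Bayesian bounds of Alquier and Wintenberger (2012) and Eringis et al. (2024) use weak dependence and Lipschitz predictors.

Several of our ingredients have precedents. The duality between (1) and subadditivity of entropy is due to Carlen and Cordero-Erausquin (2009), and it underlies the entropic independence of Anari et al. (2022). Mutual information is used to bound generalization by Xu and Raginsky (2017), and to analyse subsampling by Blanc (2023). Running a contraction for a time logarithmic in the entropy is familiar from mixing time bounds (Diaconis and Saloff-Coste, 1996). Stochastic control proofs of inequalities like (1) appear in Lehec (2013). To our knowledge, the iteration of Lemma 2 and the resulting transfer theorem are new.

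## 5 Conclusion

An effective sample size that is valid for PAC-Bayesian moment bounds is also valid for uniform convergence over arbitrary classes, at a logarithmic and nearly optimal price. This makes the i.i.d. theory available for single trajectories of nonlinear systems of finite gain.

Our bounds require an upper bound on $p$, and they use worst-case complexities rather than empirical ones. Whether $\mathcal T$ can be replaced by $\mathcal T/n$ in Corollary 3, as it is in Theorem 4, remains open.

## A Mathematical details

### A.1 Proof of Theorem 4

We may assume $n\ge4pd$ and $\mathcal T<\infty$. For $\Delta_1$ and $r=2$, the classical chaining bound gives $\varepsilon_k\le C\sqrt{d/k}$. By (9), it suffices to bound $\mathbf E\Delta_1(\mu_0,Q)$ for fixed $A$, where $Q=P_B$. Put $a=d/m\le1/2$ and $\eta_j=\exp(-2^j)$.

The loss class has an $\eta_j$-net in $L^1(Q)$ of size at most $\exp(Cd2^j)$ (Dudley, 1978). Let $\pi_j\ell$ be a nearest element to $\ell$ in this net. The links of level $j$ are the functions $\pi_{j+1}\ell-\pi_j\ell$, together with $\pi_0\ell$ when $j=0$. There are at most $\exp(Cd2^j)$ of them, and each link $g$ satisfies $|g|\le1$ and $Qg^2\le3\eta_j$.

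Since $\mu_0$ is $m$-concentrated, for $\lambda>0$,
$$\ln\mathbf Ee^{\pm m\lambda(\mu_0-Q)g}\le3m\eta_j(e^\lambda-1-\lambda).$$
The expected maximum of $|(\mu_0-Q)g|$ over the links of level $j$ is thus at most
$$\frac{Ca2^j+3\eta_j(e^\lambda-1-\lambda)}\lambda.$$

- If $2^j\le2\ln(1/a)$, take $\lambda=\min(1,\sqrt{a2^j/\eta_j})$. The bound is $C(\sqrt{a2^j\eta_j}+a2^j)$, and these terms sum to at most $C\sqrt a$.
- Otherwise, take $\lambda=2^{j-1}$. The bound is $C(a+\sqrt{\eta_j})\le Ca$.

It remains to control $g=|\ell-\pi_J\ell|$, an indicator with $Qg\le\eta_J\le2^{-J}$. The Donsker-Varadhan inequality gives $2^J\mu_0g\le\mathrm{KL}(\mu_0\|Q)+\ln2$, simultaneously for all such $g$. With (10), we conclude that
$$\mathbf E\Delta_1(\mu_0,Q)\le C\sqrt a+CaJ+2^{1-J}(1+\mathcal T/n).$$
Take $J=\lceil\log_2((2+\mathcal T/n)/a)\rceil$, and use $a\ln(1/a)\le\sqrt a$ and $a\le2pd/n$. ∎

### A.2 Proof of Theorem 5

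*The sample.* All underlying coordinates are independent. They are uniform bits, added modulo 2, in case (a), and standard normal variables in case (b).

Let $W_0$ be a single coordinate. For $j=1,\dots,K$ and each pair $\{s,t\}\subset[n]$, take a fresh vector $e^j_{\{s,t\}}$ of the same dimension as $W_{j-1}$. Let $W_j$ consist of $W_{j-1}$ and all these vectors. The observation $Z_t$ has $K$ levels, and its level $j$ is
$$\big(e^j_{\{s,t\}}+\alpha\,\mathbf 1_{s<t}\,W_{j-1}\big)_{s\ne t}.$$
Here $\alpha=1$ in case (a), and $\alpha=1/(10nK)$ in case (b). Since $\dim W_j\le n^{2j}$, we have $D\le n^{2K}=K^{6K}$.

By subtraction, level $j$ of any two observations determines $W_{j-1}$. It therefore determines the first $j-1$ levels of every observation.

In case (a), level $j$ of $Z_t$ is uniform given $W_{j-1}$, so $Z_t$ is uniform. Each vector $e^j_{\{s,t\}}$ enters level $j$ of exactly two observations. Integrating the levels from $K$ down to $1$, and applying Finner's inequality each time, proves (1) with $p=2$.

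In case (b), write the sample as $(E+\alpha F)W_K$, according to the two terms above. Then $\|E\|\le\sqrt2$, the rows of $E$ belonging to one observation are orthonormal, and $\|\alpha F\|\le\alpha n\sqrt K\le0.1$. The joint covariance is at most $(\sqrt2+0.1)^2I$, and each marginal covariance $\Sigma_t$ is at least $0.9^2I$. The observations $\Sigma_t^{-1/2}Z_t$ therefore have the required properties. In this case, comparing a point $z$ with observation $t$ will mean comparing $\Sigma_t^{1/2}z$ with $Z_t$.

*The class.* For each value $\xi$ of $W_K$, let $Z_t(\xi)$ be the corresponding observation. Let $d_t(z,\xi)$ be the largest $j\in\{0,\dots,K\}$ such that $z$ agrees with $Z_t(\xi)$ on the first $j$ levels. Define
$$\ell_\xi(z)=\frac1K\max_td_t(z,\xi).$$
For $\xi=W_K$, the empirical loss is $1$. For every $\xi$, the generalization loss is at most $n2^{1-n}\le1/2$ in case (a), and is zero in case (b).

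*Its complexity.* Fix points $z_1,\dots,z_k$. Given $\xi$, let $(i^*,t^*)$ maximize $d_t(z_i,\xi)$, with value $j^*$. Let $(i',t')$ maximize it subject to $t\ne t^*$, with value $j'\le j^*$.

These six numbers determine the first $j^*$ levels of $Z_{t^*}(\xi)$, and hence every $d_{t^*}(z_i,\xi)$. If $j'\ge1$, they also determine $W_{j'-1}$, and hence every $\min(d_t(z_i,\xi),j'-1)$. Since $d_t(z_i,\xi)\le j'$ for $t\ne t^*$, they determine every $\ell_\xi(z_i)$ to within $1/K$.

On these points, the class thus has a $1/K$-net in the supremum norm of size at most $(kn(K+1))^2$. For $n/16\le k\le n$, the maximal inequality for finite classes gives
$$R_k\le\frac1K+C\sqrt{\frac{\ln K}{K^3}}\le\frac CK.\qquad∎$$

### A.3 Proof of Theorem 7

We use the theorem of Marcus, Spielman and Srivastava (2015), in the form for arbitrary ranks due to Cohen and to Brändén (2018, Theorems 1.3 and 1.4).

> Let $A_t\succeq0$ satisfy $\sum_tA_t\preceq I$ and $\operatorname{tr}A_t\le\epsilon$. For every integer $s\ge2$, the indices can be split into $s$ parts, each having $\|\sum A_t\|\le(s^{-1/2}+\epsilon^{1/2})^2$.

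The cited statement assumes $\sum_tA_t=I$. The version above follows by adding matrices of small trace.

*Preliminaries.* We may assume $p\le n$ and, after an affine change of variables, $P=\mathcal N(0,I_D)$. For a random signed measure $\nu$, write $|||\nu|||=\|\sup_f|\nu\ell_f|\|_r$.

The function $S(a)=aR_{a,r}$ is nondecreasing and subadditive. If $V_1,\dots,V_a$ have marginals $P$ and are conditionally independent with conditional laws $q_i$, symmetrization gives
$$\Big|\Big|\Big|\sum_i(\delta_{V_i}-q_i)\Big|\Big|\Big|\le2S(a).\tag{13}$$
For $a\le k$, repeat each of $a$ points $j=\lfloor k/a\rfloor$ times. Jensen's inequality and Khintchine's inequality $\mathbf E|\sigma_1+\dots+\sigma_j|\ge\sqrt{j/2}$ give $S(k)\ge\sqrt{j/2}\,S(a)$. Hence
$$S(a)\le2\sqrt{a/k}\;S(k).\tag{14}$$

A *system* is a centered Gaussian family $H=(H_t)$ in $\mathbb R^D$, with joint covariance $M\preceq pI$ and diagonal blocks $M_{tt}\preceq I$. Put $\kappa_t=\mathcal N(H_t,I-M_{tt})$, so that $\mathbf E\kappa_t=P$. Let $\Gamma(N,w)$ be the supremum of $|||\sum_t(\kappa_t-P)|||$ over systems with at most $N$ indices and $\operatorname{tr}M\le w$. The data form a system with $\kappa_t=\delta_{Z_t}$, so we must bound $\Gamma(n,nD)/n$.

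Let $s=\lceil4p\rceil$ and $c(N)=\min(s,N)\,S(\lceil N/s\rceil)$. We prove that
$$\Gamma(N,w)\le12\,c(N)+\Gamma\big(\min(N,\lfloor4w\rfloor),\,w/4\big).\tag{15}$$
Call $t$ *light* if $\operatorname{tr}M_{tt}\le1/4$, and *heavy* otherwise.

*Light indices.* Let $E_t$ be the projection on block $t$. Apply the quoted theorem to $A_t=M^{1/2}E_tM^{1/2}/p$, with $\epsilon=1/4p$. It splits the light indices into $s$ parts $U$ with $M_{UU}\preceq I$.

Adding independent noise of covariance $I-M_{UU}$ to $H_U$ gives i.i.d. points with law $P$, whose individual laws given $H$ are the $\kappa_t$. By Jensen's inequality and (13), the part $U$ contributes at most $2S(|U|)$. With $a=\lceil N/s\rceil$, subadditivity bounds the total by
$$2\sum_U\lceil|U|/a\rceil S(a)\le4c(N).$$

*Heavy indices.* There are at most $4w$ of them. Sort them by decreasing $\operatorname{tr}M_{tt}$ and cut the list into consecutive groups of $s$. Discard the first group and any incomplete last group. Each discarded index contributes at most $2S(1)$, so together they contribute at most $4c(N)$.

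If no group remains, (15) is proved. Otherwise, let $b\le N/s$ be the number of remaining groups, $I'$ their union, and $\nu=\sum_{t\in I'}\kappa_t$. Independently in each group, choose a uniform index $t_i$ and draw $V_i\sim\kappa_{t_i}$. By (13),
$$\Big|\Big|\Big|\,\nu-s\sum_i\delta_{V_i}\Big|\Big|\Big|\le2sS(b)\le2c(N).$$
Let $\nu'$ be the conditional expectation of $\nu$ given $(t_i,V_i)_{i\le b}$. As in Lemma 2, $|||\nu-\nu'|||\le4c(N)$.

Fix $U=\{t_1,\dots,t_b\}$. Then $H'=\mathbf E[H_{I'}|V]$ is a system with covariance $M'\preceq M_{I'I'}$, and
$$\nu'=\sum_{t\in I'}\mathcal N(H'_t,I-M'_{tt}).$$
It remains to show that $\operatorname{tr}M'\le w/4$.

The covariance of $V$ is $\Sigma=M_{UU}+\Theta$, where $\Theta$ is block diagonal with blocks $I-M_{t_it_i}$. The diagonal blocks of $\Sigma$ are identities. Each diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. Hence, for $\eta>0$,
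$$\operatorname{tr}\big(M_{UU}(\Sigma+\eta I)^{-1}\big)=bD-\operatorname{tr}\big((\Theta+\eta I)(\Sigma+\eta I)^{-1}\big)\le bD-\frac{\operatorname{tr}(\Theta+\eta I)}{1+\eta}=\frac{\operatorname{tr}M_{UU}}{1+\eta}.$$
Let $\eta\to0$, noting that $\ker\Sigma\subseteq\ker M_{UU}$. Since $M^2\preceq pM$, we get, with $\Sigma^+$ the pseudo-inverse,
$$\operatorname{tr}M'\le\operatorname{tr}\big((M^2)_{UU}\Sigma^+\big)\le p\operatorname{tr}(M_{UU}\Sigma^+)\le p\operatorname{tr}M_{UU}.$$
Each $\operatorname{tr}M_{t_it_i}$ is at most the average trace in the preceding group. Thus $\operatorname{tr}M_{UU}\le w/s$ and $\operatorname{tr}M'\le w/4$, which proves (15).

*Summation.* Iterating (15) gives $\Gamma(n,nD)\le12\sum_{j\ge0}c(N_j)$, with integers $N_j\le\min(n,16nD4^{-j})$ that eventually vanish. Take $k=\lceil n/p\rceil$, so that $sk\le10n$. Since $\min(s,N)^2\lceil N/s\rceil\le2sN$, Eq. (14) gives $c(N)\le9\sqrt{Nn}\,R_{k,r}$ for $N\le n$. Finally,
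$$\sum_j\sqrt{N_j/n}\le\sum_{j\ge0}\min\big(1,4\sqrt D\,2^{-j}\big)\le5+\tfrac12\log_2D.\qquad∎$$
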